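# How Long Must a Robust Forecast Be? Belief and Decision under Imprecise Data Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a forecaster say so that everybody who listens can act well? Under a precise data model, a rounded conditional probability serves every bounded loss, and $O(\log(1/\varepsilon))$ bits guarantee regret $\varepsilon$. We answer the question for imprecise data models (sets of probabilities), where performance is measured in the worst case, as in *group distributional robustness*. For every family of losses, we characterize the required length, up to logarithmic factors, by a *star number*, which counts how many losses can each be given their own hardest population. It follows that a table of optimal actions is essentially the shortest possible forecast. Binary cost-sensitive losses need $\Theta(1/\varepsilon)$ bits, and all bounded losses on $k$ labels need $\exp(\Theta(\varepsilon^{-(k-1)/2}))$ bits. With many labels, there are data models on which each agent could achieve loss close to $0$, yet every set-valued forecast, under each of the standard decision criteria, gives most agents loss close to $1$. Finally, we show that short forecasts exist again if one protects the worst $\alpha$-fraction of groups instead of the worst group.

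## 1 Introduction

Probabilistic forecasting rests on a division of labour. The forecaster announces a belief, and each agent combines it with their own loss function. The arrangement is useful because the belief is short: one probability of rain settles every decision whose consequences depend only on whether it rains.

Fröhlich and Williamson (2024) study forecasting when the data come from a set of probabilities and losses are aggregated in the worst case. They find that the optimal forecast depends on the loss. They also find that the generalized Bayes rule (GBR), which announces the set of all conditional probabilities, is calibrated for every loss but can recommend suboptimal actions. They conclude that belief and decision are entangled, and they raise the question of what happens beyond the MinMax decision criterion.

These findings leave room for a repair. Perhaps a different set of probabilities, a different criterion, or a richer object such as a second-order distribution would restore the division of labour. To examine all such repairs at once, we let a forecast be an arbitrary message, let each agent use it optimally, and ask how long it has to be.

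Our main result (Theorem 3.4) answers this question for every family of losses, up to logarithmic factors. In the worst case over data models, the forecaster cannot do much better than to list the optimal actions of suitably chosen agents. Table 1 shows some consequences. For large label sets, we also show that sets of probabilities can fail completely, even when they are communicated with infinite precision (Corollary 2.5). Section 4 identifies a weaker form of robustness that avoids the obstruction.

| Losses to be served | Regret | Precise data model | Imprecise data model |
|---|---|---|---|
| $m$ inequivalent binary problems | $0$ | $\le\log_2(m+1)$ | exactly $m$ |
| Binary cost-sensitive | $\varepsilon\to0$ | $O(\log(1/\varepsilon))$ | $\Theta(1/\varepsilon)$ |
| All, with $k$ fixed | $\varepsilon\to0$ | $O(\log(1/\varepsilon))$ | $\exp(\Theta(\varepsilon^{-(k-1)/2}))$ |
| All, with $k\to\infty$ | fixed in $(0,1)$ | $O(k\log k)$ | $\exp(\exp(\Theta(k)))$ |

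*Table 1: The number of bits in the shortest forecast that serves all losses in a family.*

### 1.1 Data Models and Decision Problems

Let $\mathcal Y$ be a set of $k\ge2$ labels. Let $\Delta$ be the simplex of probabilities on $\mathcal Y$, with vertices $e_y$ and uniform distribution $u$. A *data model* is a nonempty set $\mathcal P$ of probabilities on $\mathcal X\times\mathcal Y$, where $\mathcal X$ is any finite feature space. If $\mathcal P=\{P_1,\dots,P_G\}$, we speak of $G$ *groups* (Sagawa et al., 2020).

A *loss* is a function $\ell:\mathcal A_\ell\times\mathcal Y\to[0,1]$ with a finite action set. We allow mixed actions and extend $\ell$ linearly. Its decision-theoretic entropy is
$$H_\ell(p)=\min_{a\in\mathcal A_\ell}\sum_y p_y\,\ell(a,y),\qquad p\in\Delta .$$
For a finitely supported probability $\mu$ on $\Delta$, we write $\langle H_\ell,\mu\rangle=\int H_\ell\,d\mu$. The *value of information* of $\ell$ is
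$$\gamma(\ell)=H_\ell(u)-\frac1k\sum_yH_\ell(e_y).$$
It vanishes exactly when one action is optimal for every label, in which case the agent needs no forecast.

## 2 Sufficient Forecasts

The forecaster knows the data model and a family $\mathcal L$ of losses, and observes $X$. The agent knows the data model and their own loss $\ell\in\mathcal L$, and observes only the forecast.

**Definition 2.1.** A *forecast* is a variable $Z$ with values in a finite set $\mathcal Z$, computed from $X$ by a fixed, possibly randomized rule. Its *length* is $\log_2|\mathcal Z|$. Its *score* for the loss $\ell$ is
$$\overline H_\ell(\mathcal P|Z)=\min_\delta\ \sup_{P\in\mathcal P}\ \mathbb E_P[\ell(\delta(Z),Y)],$$
where $\delta$ ranges over maps from $\mathcal Z$ to mixed actions.

The benchmark $\overline H_\ell(\mathcal P|X)$ is the optimal IP score of Fröhlich and Williamson (2024), except that all mixed actions are available. Our lower bounds hold even against benchmarks that do not randomize.

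**Definition 2.2.** The *regret* of $Z$ for $\ell$ is $\overline H_\ell(\mathcal P|Z)-\overline H_\ell(\mathcal P|X)$. We call $Z$ *$\varepsilon$-sufficient* for $\mathcal L$ if its regret is at most $\varepsilon$ for every $\ell\in\mathcal L$. Let $B(\mathcal L,\varepsilon)$ be the supremum, over all data models, of the length of a shortest $\varepsilon$-sufficient forecast. Define $B_G(\mathcal L,\varepsilon)$ likewise for data models with at most $G$ groups.

Let $\mu_{P,Z}$ be the law under $P$ of the posterior $P(Y=\cdot\,|Z)\in\Delta$. The minimax theorem gives the maximum entropy identity of Grünwald and Dawid (2004):
$$\overline H_\ell(\mathcal P|Z)=\max_{P\in\overline{\operatorname{co}}(\mathcal P)}\langle H_\ell,\mu_{P,Z}\rangle. \tag{1}$$

### 2.1 Two Ways to Be Sufficient

A forecaster can say something about every agent, or something about every group. A *$\theta$-net* of $\mathcal L$ is a subfamily whose entropies approximate each $H_\ell$, $\ell\in\mathcal L$, to within $\theta$ in the supremum norm.

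**Proposition 2.3.** *Let $\varepsilon>0$.*

1. *If $\mathcal L$ has an $\varepsilon/3$-net of size $N$, then $B(\mathcal L,\varepsilon)\le Nk\log_2(2+3/\varepsilon)$.*
2. *For every $\mathcal L$, we have $B_G(\mathcal L,\varepsilon)\le Gk\log_2(1+Gk/\varepsilon)$.*

The proof is in Appendix A.2. The first forecast is a *table*: for each loss in the net, it lists the rounded loss vector of an optimal action. The second is the rounded posterior of group and label. For $G=1$, it is the usual probabilistic forecast.

### 2.2 The Failure of Short Forecasts

One would hope for a forecast whose length depends neither on the number of agents nor on the number of groups. A rounded set of probabilities on $\mathcal Y$ has this property. The next result shows that every such forecast can be almost worthless.

**Theorem 2.4 (Complete failure).** *For every $\eta\in(0,1/2)$ there is $c>0$ such that the following holds for all large $k$ and all $G\le\exp(\exp(ck))$. There are losses $\ell_1,\dots,\ell_G$ and a data model $\mathcal P$ with $G$ groups such that*
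$$\overline H_{\ell_j}(\mathcal P|X)\le\eta\quad\text{for every }j,$$
*whereas every forecast $Z$ of length at most $\eta^3G/6$ satisfies*
$$\frac1G\sum_{j=1}^G\overline H_{\ell_j}(\mathcal P|Z)\ge1-\eta .$$

The proof is in Appendix A.3. Each agent picks a shortlist of labels from a menu and loses if it misses $Y$. For each single agent, a score of at most $\eta$ is achieved by following a precise forecast tailored to that agent.

A set of probabilities is a real-valued object, so one might object to counting its bits. For the usual decision criteria (see Troffaes, 2007), however, infinite precision does not help.

**Corollary 2.5.** *Let $k$ be large and take $G=\lfloor\exp(\exp(ck))\rfloor$ in Theorem 2.4. Let $x\mapsto\mathcal Q(x)\subseteq\Delta$ be any imprecise forecast. Suppose that the agents determine their acceptable pure actions by MinMax, MinMin, Hurwicz's criterion with a fixed weight, maximality, interval dominance, E-admissibility or minimax regret. They may select from the resulting set by any randomized rule that depends on this set, their loss and $\mathcal P$. Then their worst-group risks average at least $1-\eta$.*

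The proof is in Appendix A.4. In particular, neither the GBR nor any substitute for it has a nontrivial general score guarantee under these criteria.

**Remark 2.6.** Suppose that a forecast takes values in a metric space and that its guarantee survives perturbations of size $r$. We can then round it to an $r$-net and apply Theorem 2.4, whatever the agents' decision rules are. This covers second-order distributions and learned feature vectors. For example, a subset of $\Delta$ can be described to Hausdorff accuracy $r$ with $(C/r)^k$ bits, so $r$ would have to be doubly exponentially small in $k$.

## 3 The Length of a Forecast

Theorem 2.4 uses many labels and specially designed losses. We now take the family $\mathcal L$ as given.

### 3.1 Stars

A single agent needs only a short forecast, however many groups there are. The difficulty arises when different agents are most concerned about different groups. By (1), this is a property of their entropies.

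**Definition 3.1.** Losses $\ell_1,\dots,\ell_m$ form a *$\theta$-star* if there are finitely supported probabilities $\mu_1,\dots,\mu_m$ on $\Delta$ such that
$$\langle H_{\ell_j},\mu_j\rangle\ \ge\ \langle H_{\ell_j},\mu_i\rangle+\theta\qquad\text{for all }i\ne j .$$
The *star number* $s(\mathcal L,\theta)$ is the largest size of a $\theta$-star among the losses $\ell\in\mathcal L$ with $\gamma(\ell)\ge\theta$.

Think of $\mu_j$ as a population, described by the conditional probabilities that occur in it. In a star, each agent finds their own population harder than all the others. The star number is nonincreasing in $\theta$. It is finite for $\theta>0$, because the entropies in a star are $\theta$-separated, uniformly bounded and uniformly Lipschitz.

**Example 3.2.** Let labels and actions be binary. The cost-sensitive loss $\ell_c$, for $c\in(0,1)$, charges $c$ for a false alarm and $1-c$ for a miss. In terms of the probability $p$ of rain,
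$$H_{\ell_c}(p)=\min\{(1-c)p,\ c(1-p)\}.$$
The hardest climate for this agent is $p=c$. For $c\in[1/3,2/3]$ we have $H_{\ell_c}(c)-H_{\ell_c}(p)\ge|c-p|/3$ and $\gamma(\ell_c)\ge1/6$. Parameters in this interval that are spaced $3\theta$ apart therefore form a $\theta$-star, with point masses as the $\mu_j$.

Each member of a star demands its own share of the forecast.

**Proposition 3.3.** *Let $\theta,\gamma\in(0,1]$, and let $\ell_1,\dots,\ell_m$ be a $\theta$-star with $\gamma(\ell_j)\ge\gamma$ for all $j$. There is a data model with $m$ groups under which every forecast of length at most $\gamma^2m/2$ has regret greater than $\theta\gamma/4$ for some $\ell_j$.*

The proof is in Appendix A.5. Most of the data serve to make group $j$ the worst group for agent $j$. The remaining data carry $m$ independent signals, of which only the $j$-th is informative in group $j$. The forecaster does not see the group, and so must pass on information about all of the signals.

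### 3.2 The Characterization

Stars are also the only obstruction.

**Theorem 3.4 (Main theorem).** *There are $c,C>0$, depending only on $k$, with the following property. For any family $\mathcal L$ and any $\varepsilon\in(0,1/2]$, put*
$$\lambda=\log_2(1/\varepsilon),\qquad s_-=s(\mathcal L,C\lambda\varepsilon),\qquad s_+=s(\mathcal L,c\varepsilon).$$
*Then*
$$\frac{c\,s_-}{\lambda^3}\ \le\ B(\mathcal L,\varepsilon)\ \le\ C\,s_+\,\lambda^3\bigl(\lambda+\log_2(1+s_+)\bigr).$$
*The upper bound is achieved by a table for a subfamily of $\mathcal L$. Moreover, $B_G(\mathcal L,\varepsilon)\ge c\min\{G,s_-\}/\lambda^3$ for every $G$.*

The proof is in Appendices A.6 and A.7. Together with Proposition 2.3, the theorem says that with $G$ groups the optimal length is the smaller of $G$ and the star number, up to logarithmic factors in length and accuracy. In the worst case, nothing substantially improves on the two strategies of Section 2.1.

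For the lower bound, Proposition 3.3 is too weak when the value of information is small. We instead reveal the label through a sequence of weak signals, and make the forecaster transmit one step of that sequence for each agent. For the upper bound, the guarantees of the listed agents restrict the posteriors that the table can induce, and these restrictions imply guarantees for other agents. In any collection of agents, those whose guarantees are not implied by the rest form a star. Random sampling then produces a short list that implies all the guarantees.

### 3.3 A Variety of Rates

**Corollary 3.5.** *Let $\mathcal L_{\rm cs}$ be the family of Example 3.2, and let $\mathcal L_{\rm all}$ be the family of all losses on $k$ labels.*

1. *As $\varepsilon\to0$, $B(\mathcal L_{\rm cs},\varepsilon)=\Theta(1/\varepsilon)$.*
2. *For fixed $k$ and $\varepsilon\to0$, $\log B(\mathcal L_{\rm all},\varepsilon)=\Theta(\varepsilon^{-(k-1)/2})$. The lower bound already holds for Brier losses with restricted sets of permitted reports.*
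3. *For fixed $\varepsilon\in(0,1)$ and $k\to\infty$, $\log\log B(\mathcal L_{\rm all},\varepsilon)=\Theta(k)$.*

The proof is in Appendix A.8. For a binary event, the second statement says that the best regret which $b$ bits can guarantee is $\Theta(1/\log^2b)$. Under a precise data model, it is exponentially small in $b$.

If we insist on zero regret, the cost is additive. Call two losses *equivalent* if their entropies differ only by a positive factor and an additive constant.

**Proposition 3.6.** *Let $\mathcal L$ consist of $m$ pairwise inequivalent losses with positive value of information. Then $B_m(\mathcal L,0)\ge m\log_2\frac{k}{k-1}$. If $k=2$ and each loss has two actions, then $B(\mathcal L,0)=m$.*

The proof is in Appendix A.9. In the precise case, $m$ binary problems cut $[0,1]$ into at most $m+1$ intervals, and it suffices to name the interval. In the imprecise case, all $2^m$ patterns of recommendations can be needed.

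## 4 Softening the Worst Case

Our lower bounds rely on an agent's score being determined by one group among many. Given groups $P_1,\dots,P_G$ and $\alpha\in(0,1]$, consider instead
$$\mathcal P_\alpha=\Bigl\{\sum_gw_gP_g:\ \sum_gw_g=1,\ \ 0\le w_g\le\frac1{\alpha G}\Bigr\}.$$
The upper expectation under $\mathcal P_\alpha$ is the average risk of the worst $\alpha$-fraction of groups, that is, the conditional value at risk across groups.

**Theorem 4.1.** *Under $\mathcal P_\alpha$, for every $\varepsilon>0$ there is a forecast that is $\varepsilon$-sufficient for all losses and has length at most*
$$\frac{2\ln(Gk)}{\alpha\varepsilon^2}\;k\log_2(2+2/\varepsilon).$$

The proof is in Appendix A.10. The length is now polynomial in $k$ and $1/\varepsilon$, and logarithmic in $G$. The exponent of $1/\alpha$ cannot be reduced: for $\alpha=1/G$ we recover the worst group, and Theorem 2.4 requires $\Omega(G)$ bits with only $O(\log\log G)$ labels.

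## 5 Related Work

Our framework and question come from Fröhlich and Williamson (2024). Verma et al. (2024) study the maximum entropy predictor further and show that its calibration error can differ between groups.

The conflict between conditioning and ex ante minimax optimality is classical. Grünwald and Halpern (2011) show that conditioning is optimal under the rectangularity condition of Epstein and Schneider (2003), but not in general. Hanany and Klibanoff (2007) restore consistency by letting the update depend on the decision problem; see also Lim and Park (2026). Loss-independent solutions exist for special models, including two-alternating capacities in binary testing (Huber and Strassen, 1973) and certain graph and matroid games (van Ommen et al., 2016). These works concern updating rules and least favourable distributions. To our knowledge, the information that an arbitrary loss-independent forecast must carry has not been determined before.

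For a single distribution, omniprediction (Gopalan et al., 2022) obtains one predictor for many losses. Summaries for unknown future tasks are the subject of the comparison of experiments (Le Cam, 1964; see also de Heide, 2026). Hu et al. (2026) study the length of representations from which every function in a class can be approximately decoded. Our requirement is much weaker than preserving the Bayes risk of each $P\in\mathcal P$, since only one worst-case value per loss has to be preserved. The star number measures how far the weaker requirement forces the stronger one.

Several of our tools are borrowed. The information inequality in the lower bounds is the one used for the index problem and random access codes (Kremer et al., 1999; Ambainis et al., 2002). The sampling step in the upper bound follows Clarkson (1995) and Gärtner and Welzl (2001). The name "star number" refers to the analogous parameter of Hanneke and Yang (2015) for classifiers. Theorem 4.1 uses an information increment argument of the kind found in correlation rounding (Raghavendra and Tan, 2012).

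## 6 Discussion

Under a precise data model, a belief is a short answer to all decision problems at once. We have shown that under general imprecise data models no comparable object exists. The entanglement of belief and decision therefore cannot be removed by a better choice of uncertainty representation or decision criterion.

This also quantifies the difference between scoring and calibration. Fröhlich and Williamson (2024) show that any superset of the GBR is sub-calibrated for all losses. At fixed accuracy, such a superset can be described with $\exp(O(k))$ bits, whereas near-optimal scores require $\exp(\exp(\Omega(k)))$ bits. A forecaster who wants good scores has three options with guarantees: learn the agents' losses, report on every group, or protect a fraction of the groups.

Our bounds are worst-case over data models, and structured ambiguity sets can admit much shorter forecasts. We have also assumed that the data model is known. It remains open to close the logarithmic gaps in Theorem 3.4, and to learn forecasts of near-optimal length from samples.

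## A Appendix

### A.1 Preliminaries

**Information.** Mutual information $I$ is measured in nats, and we use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. If $S_1,\dots,S_m$ are independent given $D$ and $Z$ has length $b$, then
$$\sum_jI(S_j;Z|D)\le I(S_1,\dots,S_m;Z|D)\le b\ln2. \tag{2}$$

**Normalization.** Put $\tilde\ell(a,y)=\ell(a,y)-H_\ell(e_y)\in[0,1]$, and let $\tilde H_\ell$ be its entropy. Under a fixed law of $Y$, this shifts all risks by the same constant. We have $\tilde H_\ell(u)=\gamma(\ell)$. Since $\tilde\ell\ge0$ and $k(\min_yp_y)u\le p\le ku$ coordinatewise,
$$k\bigl(\min_yp_y\bigr)\gamma(\ell)\ \le\ \tilde H_\ell(p)\ \le\ k\gamma(\ell). \tag{3}$$

**Lemma A.1.** *For $\rho\in(0,1/2]$ there is $c>0$ such that, for all large $n$, an $n$-element set has at least $e^{cn}$ subsets of size $r=\lceil\rho n\rceil$ whose pairwise intersections have size at most $3\rho r/2$.*

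*Proof.* The intersection size of two independent uniform $r$-subsets is hypergeometric, with mean $r^2/n\le5\rho r/4$ for large $n$. By Hoeffding's inequality, it exceeds $3\rho r/2$ with probability at most $e^{-\rho^2r/8}$. Draw $\lceil e^{cn}\rceil$ subsets with $c=\rho^3/20$ and take a union bound over pairs. ∎

A family of functions *shatters* $p_1,\dots,p_d$ *with margin $\beta$* if there are thresholds $t_i$ with the following property. For each $T\subseteq\{1,\dots,d\}$, some member $H_T$ satisfies $H_T(p_i)\ge t_i+\beta$ for $i\in T$ and $H_T(p_i)\le t_i-\beta$ for $i\notin T$.

**Lemma A.2.** *There are absolute constants $c_0,d_0>0$ with the following property. If the entropies of a family of losses shatter $d\ge d_0$ points with margin $\beta>0$, then the family contains a $\beta/4$-star of size at least $\beta e^{c_0d}/5$.*

*Proof.* Necessarily $t_i\in[0,1]$ and $\beta\le1/2$. Take the subsets from Lemma A.1 with $\rho=1/2$, so that $|T\setminus T'|=|T'\setminus T|\ge r/4$ for distinct $T,T'$. Let $\mu_T$ be uniform on $\{p_i:i\in T\}$, and let $\bar t_T$ be the mean of $t_i$ over $T$. Cancelling common points gives
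$$\langle H_T,\mu_T\rangle-\langle H_T,\mu_{T'}\rangle\ \ge\ \bar t_T-\bar t_{T'}+\frac{2\beta|T\setminus T'|}{r}\ \ge\ \bar t_T-\bar t_{T'}+\frac\beta2 .$$
Cover $[0,1]$ by at most $5/\beta$ intervals of length $\beta/4$. Keep the sets $T$ whose means lie in the most popular interval. ∎

### A.2 Proof of Proposition 2.3

*Part 1.* Fix $\theta>0$. For each loss $\ell$, let $\delta_\ell$ attain $\overline H_\ell(\mathcal P|X)$. Let $A_\ell(x)$ be the vector $\ell(\delta_\ell(x),\cdot)$ with its coordinates rounded up to multiples of $\theta$. It takes at most $(2+1/\theta)^k$ values. The *table* for a finite family $J$ is $Z=(A_\ell(X))_{\ell\in J}$.

For each value of $A_\ell$, fix a mixed action whose loss vector is coordinatewise at most that value. One exists by construction. Playing it shows that
$$\overline H_\ell(\mathcal P|Z)\le\overline H_\ell(\mathcal P|X)+\theta\qquad(\ell\in J). \tag{4}$$
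By (1), if two entropies are within $\theta$ of each other, then the corresponding regrets of any forecast are within $2\theta$. Take $\theta=\varepsilon/3$ and let $J$ be the net.

*Part 2.* Draw a group $\Gamma$ uniformly, and then draw $(X,Y)\sim P_\Gamma$. Let $v_{g,y}(x)=\Pr(\Gamma=g,Y=y|X=x)$. Let $Z$ list these $Gk$ numbers, rounded down to multiples of $\varepsilon/(Gk)$. The risk of a rule $\delta(X)$ in group $g$ is
$$G\sum_y\mathbb E\bigl[v_{g,y}(X)\,\ell(\delta(X),y)\bigr].$$
The risk of the mixed rule $\mathbb E[\delta(X)|Z]$ is the same expression with $v_{g,y}(X)$ replaced by $\mathbb E[v_{g,y}(X)|Z]$. These weights differ by at most $\varepsilon/(Gk)$, so the risks differ by at most $\varepsilon$. ∎

### A.3 Proof of Theorem 2.4

Apply Lemma A.1 twice with $\rho=\eta/3$. It first gives a family $\mathcal U$ of $d\ge e^{c'k}$ subsets of $\mathcal Y$, of common size $r$ and with pairwise intersections of size at most $\eta r/2$. For large $k$ we have $r\ge2/\eta$. It then gives at least $e^{c'd}$ subfamilies of $\mathcal U$, of common size $r'\ge\rho d$ and with pairwise intersections of size at most $\eta r'/2$. With $c=c'/2$ and $k$ large, there are at least $G$ of them. Choose $T_1,\dots,T_G$ among them.

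The actions of $\ell_j$ are the singletons of $\mathcal Y$ and the members of $\mathcal U\setminus T_j$, and $\ell_j(a,y)=\mathbf 1\{y\notin a\}$. The feature is $X=(U,S_1,\dots,S_G)$, with $U\in\mathcal U$ and $S_i\in U$. Under $P_j$, the set $U$ is uniform on $T_j$, the $S_i$ are independent and uniform on $U$, and $Y=S_j$.

*The benchmark.* Give agent $j$ the precise forecast $e_{S_j}$ if $U\in T_j$, and the uniform distribution on $U$ otherwise. Any best response contains $S_j$ in the first case and equals $U$ in the second. Its risk is $0$ under $P_j$. Under $P_i$ with $i\ne j$, its risk is at most $P_i(U\in T_j)\le\eta/2$.

*Short forecasts.* Given $U$, the law of $(S_1,\dots,S_G,Z)$ does not depend on the group. Let $I_j(U)$ be the mutual information of $S_j$ and $Z$ under this law. If $Z$ has length $b$, then $\sum_jI_j(U)\le b$ for each $U$, by (2).

If $U\in T_j$, every action of $\ell_j$ contains at most a fraction $\eta/2$ of $U$. By Pinsker's inequality, given such a $U$, an action based on $Z$ contains $S_j$ with probability at most $\eta/2+\sqrt{I_j(U)/2}$. Moreover,
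$$\frac1G\sum_j\frac1{r'}\sum_{U\in T_j}I_j(U)\le\frac{db}{Gr'}\le\frac{3b}{\eta G}\le\frac{\eta^2}2 .$$
By Jensen's inequality, the success probability of agent $j$ under $P_j$, averaged over $j$, is at most $\eta$. ∎

### A.4 Proof of Corollary 2.5

All the menus lie in a common set of $M\le2^k$ actions, each with a fixed loss vector $\ell_a=\mathbf 1\{\cdot\notin a\}$. For each criterion, we give a short function of $\mathcal Q(x)$ that determines the acceptable actions in every menu.

- MinMax, MinMin, Hurwicz's criterion, maximality and interval dominance accept the undominated actions of a binary relation that does not depend on the menu. This relation takes $M^2$ bits.
- The maximal regret of $a$ is the maximum, over $a'$ in the menu, of $\sup_{q\in\mathcal Q(x)}q\cdot(\ell_a-\ell_{a'})$. All comparisons among these $M^2$ numbers take $M^4$ bits.
- E-admissibility depends only on the set of weak orders of the actions induced by the members of $\mathcal Q(x)$. An arrangement of $n$ hyperplanes in $\mathbb R^k$ has at most $(2n+1)^k$ faces. Hence at most $(2M^2+1)^k$ orders are possible, and one bit for each suffices.

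In every case, the agents' behaviour is a decision rule based on a forecast of length $2^{O(k^2)}$. For large $k$ this is less than $\eta^3G/6$, so Theorem 2.4 applies. ∎

### A.5 Proof of Proposition 3.3

We use the following construction three times. A *probe* is a triple $(D,S,Y)$ of finitely valued random variables: a context, a signal and a label. A *decoy* $S^\circ$ is drawn from the law of $S$ given $D$, independently of $(S,Y)$ given $D$. A *garbling* is a variable $W$ that is independent of $Y$ given $(D,S)$. We abbreviate $H_j=H_{\ell_j}$, and write $H_j(Y|\cdot)$ for the Bayes risk of $\ell_j$ given the indicated variables.

**Lemma A.3.** *Let $\ell_1,\dots,\ell_m$ be a $\theta$-star, let $(D,S,Y)$ be a probe, and let $h>0$. Suppose that each $\ell_j$ has a deterministic Bayes rule $a_j(D,S)$ with*
$$\mathbb E[\ell_j(a_j(D,S^\circ),Y)]\le H_j(Y|D,S)+h. \tag{5}$$
*Then there is a data model with $m$ groups with the following property. For every forecast of length $b$ there are garblings $W_1,\dots,W_m$ such that $\sum_jI(S;W_j|D)\le b\ln2$, and such that the regret for each $\ell_j$ is at least*
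$$\frac{\theta}{\theta+h}\Bigl(H_j(Y|D,W_j)-H_j(Y|D,S)\Bigr).$$

*Proof.* Let $\mu_1,\dots,\mu_m$ witness the star, and put $w=\theta/(\theta+h)$. The feature space has two disjoint parts, and $P_j$ is defined as follows.

- With probability $1-w$, draw $p\sim\mu_j$, set $X=p$, and draw $Y\sim p$.
- With probability $w$, draw $D$, and draw $S_1,\dots,S_m$ independently from the law of $S$ given $D$. Set $X=(D,S_1,\dots,S_m)$. Draw $Y$ from its law in the probe given $D$ and $S=S_j$.

In the second part of $P_j$, the triple $(D,S_j,Y)$ is the probe, and every other $S_i$ is a decoy.

Let agent $j$ play a Bayes action for $p$ in the first part and $a_j(D,S_j)$ in the second. Under $P_j$ the risk is
$$v_j=(1-w)\langle H_j,\mu_j\rangle+wH_j(Y|D,S).$$
Under $P_i$ with $i\ne j$, the star property and (5) bound the risk by $v_j-(1-w)\theta+wh=v_j$. Hence $\overline H_{\ell_j}(\mathcal P|X)\le v_j$.

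Now fix a forecast $Z$. In the second part of $P_j$, it is a garbling of $(D,S_j)$, which we call $W_j$. Every rule based on $Z$ has risk under $P_j$ at least
$$(1-w)\langle H_j,\mu_j\rangle+wH_j(Y|D,W_j),$$
since this is the Bayes risk of an agent who is additionally told the part and the value of $p$ or $D$. Subtracting $v_j$ gives the regret bound. In the second part, the law of $(D,S_1,\dots,S_m,Z)$ is the same in all groups, so (2) gives the information bound. ∎

To prove Proposition 3.3, use the *simple probe*: $D$ is constant, $Y$ is uniform and $S=Y$. Condition (5) holds with $h=1$. By Pinsker's inequality, $H_j(Y|W_j)\ge H_j(u)-\sqrt{I(S;W_j)/2}$. If $b\le\gamma^2m/2$, then some $j$ has $I(S;W_j)<\gamma^2/2$. The regret for this $j$ exceeds
$$\frac\theta{1+\theta}\Bigl(\gamma(\ell_j)-\frac\gamma2\Bigr)\ge\frac{\theta\gamma}4 .\qquad∎$$

### A.6 Proof of Theorem 3.4: The Lower Bound

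Let $\theta\in(0,1]$. Consider a $\theta$-star $\ell_1,\dots,\ell_m$ with $\gamma(\ell_j)\in[\gamma,2\gamma]$ for all $j$, where $\gamma\ge\theta$. Put $n=\lceil72\ln(2k/\theta)\rceil$. We claim that, under some data model with $m$ groups,
$$\text{every forecast of length at most }\frac{m}{(20kn)^2}\text{ has regret at least }\frac{\theta}{12n}\text{ for some }\ell_j. \tag{6}$$
We compute differences of risks in the probe using the normalized losses $\tilde\ell_j$.

**The probe.** Let $Y$ be uniform. Let $U_1,\dots,U_n$ be independent uniformly random subsets of $\mathcal Y$, independent of $Y$. Given these variables, draw independent bits $\xi_t$, where $\xi_t=\mathbf 1\{Y\in U_t\}$ with probability $2/3$. Write $F_t=(U_1,\xi_1,\dots,U_t,\xi_t)$. Draw $\tau$ independently and uniformly from $\{0,\dots,n-1\}$, and set
$$D=(\tau,F_\tau,U_{\tau+1}),\qquad S=\xi_{\tau+1}.$$
Each value of $S$ has probability in $[1/3,2/3]$, both given $D$ and given $(D,Y)$.

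**The signal is useful.** Let $r_t=\tilde H_j(Y|F_t)$. This sequence is nonincreasing, and $r_0=\gamma(\ell_j)$.

Estimate $Y$ by a label $y$ that maximizes the number of agreements $\xi_t=\mathbf 1\{y\in U_t\}$. At each step, the true label agrees with probability $2/3$ and any other label with probability $1/2$. The difference between their agreement counts is a sum of $n$ independent terms in $[-1,1]$ with mean $1/6$. By Hoeffding's inequality and a union bound, the estimate is wrong with probability at most $ke^{-n/72}\le\theta/2$.

Playing an optimal action for the estimate shows that $r_n\le\theta/2$. Therefore
$$\tilde H_j(Y|D)-\tilde H_j(Y|D,S)=\frac{r_0-r_n}n\ge\frac\gamma{2n}. \tag{7}$$

**A decoy does little harm.** Since $\Pr(S=s|D)\le2\Pr(S=s|D,Y)$, the law of $(D,S^\circ,Y)$ is pointwise at most twice the law of $(D,S,Y)$. As $\tilde\ell_j\ge0$, every Bayes rule $a_j$ satisfies
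$$\mathbb E[\tilde\ell_j(a_j(D,S^\circ),Y)]\le2\tilde H_j(Y|D,S)\le\tilde H_j(Y|D,S)+2\gamma .$$
Thus (5) holds with $h=2\gamma$.

**A weak garbling is of little use.** Let $W$ be a garbling, and put $\nu=|\Pr(S=1|D,W)-\Pr(S=1|D)|$. Then $\Pr(S=s|D,W)\ge(1-3\nu)\Pr(S=s|D)$ for both values of $s$.

The posteriors of $Y$ given $(D,W)$ and given $D$ are the corresponding mixtures of the same two posteriors given $(D,S)$. So the first is coordinatewise at least $1-3\nu$ times the second. Since $\tilde\ell_j\ge0$, the same inequality holds for their normalized entropies. Using (3), and then Pinsker's and Jensen's inequalities, we obtain
$$\tilde H_j(Y|D,W)\ \ge\ \tilde H_j(Y|D)-6k\gamma\,\mathbb E\nu\ \ge\ \tilde H_j(Y|D)-5k\gamma\sqrt{I(S;W|D)} . \tag{8}$$

Now apply Lemma A.3. If $b\le m/(20kn)^2$, then some $j$ has $I(S;W_j|D)\le(20kn)^{-2}$. By (7) and (8), its regret is at least
$$\frac\theta{\theta+2\gamma}\cdot\frac\gamma{4n}\ge\frac\theta{12n}.$$
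This proves (6).

**Conclusion.** Take $\theta=C\lambda\varepsilon$ with $C\ge1$. We may assume that $s_-\ge1$, so that $\theta\le1$. Since $\theta\ge\varepsilon$, we have $n\le C_1\lambda$, where $C_1$ depends only on $k$. Choosing $C>12C_1$ makes $\theta/(12n)>\varepsilon$.

Take $\min\{G,s_-\}$ members of a star that witnesses $s_-$. Their values of information lie in $[\theta,1]$, which is covered by at most $2\lambda$ intervals $[2^i\theta,2^{i+1}\theta]$ with $i\ge0$. Apply (6) to the members in the most popular interval. This gives $B_G(\mathcal L,\varepsilon)\ge c\min\{G,s_-\}/\lambda^3$. The bound on $B$ follows with $G=s_-$. ∎

### A.7 Proof of Theorem 3.4: The Upper Bound

Fix a data model $\mathcal P$. Put $\theta=\varepsilon/4$, take $c\le\min\{1/k,1/256\}$, and write $s=s_+$.

If $\gamma(\ell)<\varepsilon/k$, then by (3) information changes the Bayes risk under any $P$ by less than $\varepsilon$. By (1), every forecast then has regret at most $\varepsilon$ for $\ell$. It remains to serve $\mathcal L'=\{\ell\in\mathcal L:\gamma(\ell)\ge\varepsilon/k\}$. We may assume that $\mathcal L'$ is nonempty, so that $s\ge1$. Every $\theta/64$-star in $\mathcal L'$ has size at most $s$.

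Let $\mathcal N\subseteq\mathcal L'$ be a maximal subfamily whose entropies are at pairwise distance greater than $\theta$. It is a $\theta$-net of $\mathcal L'$.

**Step 1: The size of the net.** We use the covering bound of Alon et al. (1997). If a class of functions from an $n$-point set to $[0,1]$ shatters at most $d$ points with margin $r/4$, where $r\in(0,1)$, then it can be covered by $\exp\bigl(C'(d+1)\ln^2(2n/r)\bigr)$ balls of radius $r$ in the supremum norm. Here $C'$ is an absolute constant.

Entropies are $1$-Lipschitz in total variation. Take a $\theta/4$-dense subset of $\Delta$ with $n\le(C'k/\theta)^k$ points. On this subset, the entropies of $\mathcal N$ remain more than $\theta/2$ apart, so no ball of radius $r=\theta/4$ contains two of them. If they shatter $d\ge d_0$ points with margin $\theta/16$, then Lemma A.2 gives $s\ge\theta e^{c_0d}/80$. Hence, with $C_2$ depending only on $k$,
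$$1+\log_2|\mathcal N|\le C_2\lambda^2\bigl(\lambda+\log_2(1+s)\bigr). \tag{9}$$

**Step 2: Guarantees that are not implied form a star.** Put $v_\ell=\overline H_\ell(\mathcal P|X)+\theta$. Say that $J\subseteq\mathcal N$ *certifies* $\ell\in\mathcal N$ if, for every finitely supported probability $\mu$ on $\Delta$,
$$\langle H_{\ell'},\mu\rangle\le v_{\ell'}\ \text{ for all }\ell'\in J\qquad\Longrightarrow\qquad\langle H_\ell,\mu\rangle\le v_\ell+\theta .$$
Every $J$ certifies its own members, and enlarging $J$ preserves certification.

In any $K\subseteq\mathcal N$, at most $s$ members $\ell$ fail to be certified by $K\setminus\{\ell\}$. To see this, choose for each such $\ell$ a measure $\mu_\ell$ that witnesses the failure. For two distinct such members,
$$\langle H_\ell,\mu_\ell\rangle>v_\ell+\theta\ge\langle H_\ell,\mu_{\ell'}\rangle+\theta .$$
So these members form a $\theta$-star.

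**Step 3: A small family certifies the whole net.** Start with $J=\emptyset$, and let $R\subseteq\mathcal N$ be the set of losses that $J$ does not yet certify. If $|R|\le2s$, add all of $R$ to $J$ and stop.

Otherwise, draw a uniform $(2s+1)$-subset of $R$ and a uniform member of it. By Step 2, the other $2s$ members fail to certify this one with probability at most $s/(2s+1)<1/2$. The same experiment can be performed by drawing the $2s$ members first. Hence some $2s$-subset of $R$ leaves fewer than half of $R$ uncertified. Add it to $J$, update $R$, and repeat.

The final $J$ certifies all of $\mathcal N$, and $|J|\le2s(1+\log_2|\mathcal N|)$.

**Step 4: The forecast.** Let $Z$ be the table for $J$ with rounding parameter $\theta$. By (1) and (4), every $P\in\overline{\operatorname{co}}(\mathcal P)$ satisfies $\langle H_{\ell'},\mu_{P,Z}\rangle\le v_{\ell'}$ for all $\ell'\in J$. Certification gives $\langle H_\ell,\mu_{P,Z}\rangle\le v_\ell+\theta$ for all $\ell\in\mathcal N$. By (1) again, the regret is at most $2\theta$ on $\mathcal N$, and thus at most $4\theta=\varepsilon$ on $\mathcal L'$.

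The length of $Z$ is at most $|J|\,k\log_2(2+1/\theta)$. Together with (9), this is the stated bound. ∎

### A.8 Proof of Corollary 3.5

*Part 1.* Example 3.2 gives a $\theta$-star of size at least $1/(9\theta)$ with values of information at least $1/6$. Proposition 3.3 with $\theta=24\varepsilon$ gives the lower bound.

For the upper bound, choose $\lceil1/\varepsilon\rceil$ parameters such that every $c\in(0,1)$ is within $\varepsilon/2$ of one of them. For each, report one action drawn from its optimal rule. Since $|\ell_c-\ell_{c'}|\le|c-c'|$, following the nearest recommendation has regret at most $\varepsilon$.

*Part 2.* Bronshtein (1976) shows that the concave functions on $[0,1]^{k-1}$ with a given uniform bound and Lipschitz constant can be covered by $\exp(O(\theta^{-(k-1)/2}))$ balls of radius $\theta$ in the supremum norm. In the coordinates $(p_1,\dots,p_{k-1})$, each entropy is a minimum of affine functions with coefficients in $[-1,1]$, and so extends to such a function. Choosing one loss from each occupied ball gives a $2\theta$-net. Proposition 2.3 yields the upper bound.

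For the lower bound, let $\Lambda_n=\{p\in\Delta:np\in\mathbb Z^k\}$. It has $d=\Theta(n^{k-1})$ points other than the vertices. For a set $T$ of these points, let $\ell_T$ be the Brier loss $\frac12\|p-e_y\|_2^2$ with reports restricted to $p\in\Lambda_n\setminus T$. Then
$$H_{\ell_T}(q)=\tfrac12\bigl(1-\|q\|_2^2\bigr)+\tfrac12\min_{p\in\Lambda_n\setminus T}\|p-q\|_2^2 .$$
On $\Lambda_n$, the second term vanishes outside $T$ and is at least $1/n^2$ on $T$. So these entropies shatter $d$ points with margin $1/(2n^2)$. They vanish at the vertices, so $\gamma(\ell_T)=H_{\ell_T}(u)\ge1/4$.

For large $n$, Lemma A.2 gives a $1/(8n^2)$-star of size $m\ge e^{c_0d}/(10n^2)$. By Proposition 3.3, under a suitable data model every forecast of length at most $m/32$ has regret greater than $1/(128n^2)$. Take $n=\lfloor(128\varepsilon)^{-1/2}\rfloor$.

*Part 3.* The lower bound is Theorem 2.4 with $1-2\eta>\varepsilon$. For the upper bound, round all loss vectors up to multiples of $\varepsilon/3$. Losses with the same set of rounded vectors have entropies within $\varepsilon/3$ of each other. Hence there is an $\varepsilon/3$-net of size at most $2^{(2+3/\varepsilon)^k}$, and Proposition 2.3 applies. ∎

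### A.9 Proof of Proposition 3.6

We first show that the losses form a star. Choose a finite set $F\subset\Delta$ such that restriction to $F$ is injective on the span of $1,H_1,\dots,H_m$. Give $F$ the uniform probability, with inner product $(\cdot,\cdot)$.

Each $H_j$ is nonconstant, because $\gamma(\ell_j)>0$. On $F$ it therefore equals a constant plus $\sigma_jf_j$, where $\sigma_j>0$ and $f_j$ has mean $0$ and norm $1$. Inequivalence means that the $f_j$ are distinct. For small $t>0$, let $\mu_j$ have density $1+tf_j$. Then
$$\langle H_j,\mu_j\rangle-\langle H_j,\mu_i\rangle=t\sigma_j\bigl(1-(f_j,f_i)\bigr)>0\qquad(i\ne j).$$
So the losses form a $\theta$-star for some $\theta>0$.

Apply Lemma A.3 with the simple probe. Zero regret forces $\tilde H_j(Y|W_j)=0$ for every $j$. By (3), each posterior of $Y$ given $W_j$ then excludes at least one label. Hence $I(S;W_j)\ge\ln k-\ln(k-1)$, and summing over $j$ gives $b\ge m\log_2\frac k{k-1}$.

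For $k=2$ this bound is $m$. If each loss has two actions, then reporting one action drawn from each optimal rule takes $m$ bits and has zero regret. ∎

### A.10 Proof of Theorem 4.1

Draw $\Gamma$ uniformly and $(X,Y)\sim P_\Gamma$. For each loss $\ell$, let $A_\ell=A_\ell(X)$ be its table entry from Appendix A.2, for the data model $\mathcal P_\alpha$ and $\theta=\varepsilon/2$. Put $\kappa=\alpha\varepsilon^2/2$.

Start with a constant $Z$. While some loss has $I(\Gamma,Y;A_\ell|Z)>\kappa$, append $A_\ell$ to $Z$. Each step increases $I(\Gamma,Y;Z)$ by more than $\kappa$, and this quantity never exceeds $\ln(Gk)$. So there are at most $\ln(Gk)/\kappa$ steps, which gives the stated length.

Now fix any loss $\ell$. The agent draws $A'$ from the law of $A_\ell$ given $Z$, and acts as if $A'$ were their table entry. Let $K_g$ be the relative entropy of the law of $(Y,Z,A_\ell)$ with respect to the law of $(Y,Z,A')$, both given $\Gamma=g$. Then
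$$\frac1G\sum_gK_g=I(\Gamma,Y;A_\ell|Z)\le\kappa .$$
By Pinsker's inequality, replacing $A_\ell$ by $A'$ increases the risk in group $g$ by at most $\sqrt{K_g/2}$. For mixture weights $w_g\le1/(\alpha G)$, the total increase is at most
$$\sum_gw_g\sqrt{K_g/2}\ \le\ \Bigl(\tfrac12\sum_gw_gK_g\Bigr)^{1/2}\ \le\ \sqrt{\frac{\kappa}{2\alpha}}\ =\ \frac\varepsilon2 .$$
Acting on $A_\ell$ itself has regret at most $\varepsilon/2$, as in (4). The regret of $Z$ is therefore at most $\varepsilon$. ∎
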